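# HOW LARGE CAN PRINCIPAL ANGLES BECOME IN A DIAGONAL SCALAR PRODUCT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the principal angles between two fixed subspaces can become when the scalar product is given by an arbitrary positive diagonal matrix. For real subspaces of equal dimension, we find the supremum of the largest angle exactly, by comparing minors of the basis matrices whose row sets differ in one index. This extends the Cassels inequality from vectors to subspaces. Exchanging up to $k$ indices gives a bound for the product of the cosines of the $k$ largest angles. For complex subspaces of equal dimension the exact formula fails, but it gives the sine within a factor of two in every dimension. For complex subspaces of different dimensions, the analogous estimate fails with any constant. We also obtain perturbation bounds that are uniform in the weights. These include the exact worst-case relative change of singular values under two-sided diagonal scaling, for real perturbations that preserve the signs of all minors.

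**Key words.** principal angles, canonical correlations, weighted scalar product, Cassels inequality, Plücker coordinates, diagonal scaling, perturbation analysis

## 1. Introduction.

Let $F$ and $G$ be real or complex matrices of full column rank with $n$ rows. Denote their column-spaces by $\mathcal F$ and $\mathcal G$, and suppose that
$$n>p=\dim\mathcal F\ge\dim\mathcal G=q\ge1 .$$
A positive definite matrix $A$ defines the scalar product $y^*Ax$ and, with it, the principal angles
$$0\le\theta_1(A)\le\dots\le\theta_q(A)\le\pi/2$$
between $\mathcal F$ and $\mathcal G$. They equal the Euclidean principal angles [3] between $A^{1/2}\mathcal F$ and $A^{1/2}\mathcal G$.

Knyazev and Argentati [10] give algorithms and perturbation bounds for these angles. One of their motivations is that a statistician may wish to weight some components more heavily than others. Their bounds involve $A$-based gaps and condition numbers, and so have to be evaluated anew for each choice of weights. We ask what can be said when the weights are unknown. Let $\mathcal D$ be the set of positive definite diagonal matrices. Our main object is the *worst-case gap*
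$$\Gamma(\mathcal F,\mathcal G)=\sup_{A\in\mathcal D}\sin\theta_q(A).\tag{1.1}$$

For two lines spanned by positive vectors $f$ and $g$, the answer is the inequality of Cassels, see [19]. If $m$ and $M$ are the smallest and the largest of the ratios $g_i/f_i$, then
$$\Gamma=\frac{M-m}{M+m}.\tag{1.2}$$
In higher dimensions, the Kantorovich inequality and its extension in [4, 9] give bounds when $\mathcal G=D\mathcal F$ for some $D\in\mathcal D$. A generic pair with $2\le p=q\le n-2$ is not of this form. The estimates of [11, 1] for a change of scalar product involve the condition number of $A$, which is unbounded on $\mathcal D$. For real subspaces of equal dimension, the signs of minors decide whether a right angle can occur, see [15], but do not give the size of $\Gamma$.

Bounds that are uniform on $\mathcal D$ are known for weighted projectors and pseudoinverses, starting with Stewart [17] and Todd [18]; see [20] for perturbations and [8] for the connection with vectors of minimal support. Those results use a fixed norm, whereas in (1.1) the norm changes with the weights. We know of no earlier evaluation of (1.1) for general subspaces.

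Let $p=q$. For a $p$-element set $S$ of rows, let $f_S$ and $g_S$ be the corresponding maximal minors of $F$ and $G$. Put $d(S,T)=|S\setminus T|$ and
$$\eta_k=\eta_k(\mathcal F,\mathcal G)=\max_{d(S,T)\le k}\frac{|f_Sg_T-f_Tg_S|}{|f_Sg_T|+|f_Tg_S|},\qquad k=1,\dots,p.\tag{1.3}$$
Throughout, $0/0$ is read as $0$. In the exceptional case where $f_Sg_S=0$ for every $S$, we set $\eta_k=1$ instead. We combine the $k$ largest angles into one angle $\Theta_k(A)\in[0,\pi/2]$ by
$$\cos\Theta_k(A)=\cos\theta_{p-k+1}(A)\cdots\cos\theta_p(A).$$

After an example in Section 2 and a lower bound in Section 3, we prove in Section 4 that real subspaces of equal dimension satisfy
$$\Gamma=\eta_1,\qquad \sin\Theta_k(A)\le\eta_k\quad\text{for all }A\in\mathcal D .$$

In Section 5, we prove by a different method that complex subspaces of equal dimension satisfy
$$\eta_1\le\Gamma\le2\eta_1,\qquad \sin\Theta_k(A)\le2\eta_k\quad\text{for all }A\in\mathcal D .$$
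The constant $2$ cannot be lowered below $2/\sqrt3$. We do not determine its best value.

Section 6 treats $p>q$, where the real and complex cases differ by an unbounded factor. Perturbation estimates follow in Section 7, and Section 8 applies the exact formula to Vandermonde matrices.

We write $\|\cdot\|$ for the Euclidean norm. Absolute values of vectors and matrices, and inequalities between them, are understood entrywise.

## 2. A Simple Example.

For $t>0$, take
$$\mathcal F=\operatorname{Span}\{(1\ \ t)^T\},\qquad\mathcal G=\operatorname{Span}\{(1\ \ 2t)^T\}.$$
The Euclidean angle tends to zero with $t$. However, (1.2) gives $\Gamma=1/3$ for every $t$, and this value is attained at $A=\operatorname{diag}(2t^2,1)$. A small Euclidean gap therefore does not make $\Gamma$ small.

One way to treat subspaces is to apply (1.2) to the vectors of minors. Indeed, by the Cauchy–Binet formula, $\Theta_p(A)$ is the angle between the lines spanned by $(f_S)$ and $(g_S)$ in a diagonal scalar product. This can be very wasteful. For the direct sum of $p$ copies of our example, $\Gamma$ is still $1/3$. The ratios $g_S/f_S$ now range from $1$ to $2^p$, and the resulting bound is only
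$$\Gamma\le\frac{2^p-1}{2^p+1}.$$
Comparing only sets with $d(S,T)=1$ restores the value $1/3$. We shall show that this works for every real pair of equal dimension.

## 3. A Componentwise Formula.

We first eliminate $A$ from (1.1), using a duality argument of the Oettli–Prager type [16]. Let $\mathcal F^\circ=\{h:\ h^TF=0\}$.

**THEOREM 3.1.** *For real or complex subspaces with $p\ge q$,*
$$\Gamma=\sup_{h\in\mathcal F^\circ,\ v\in\mathcal G}\frac{|h^Tv|}{|h|^T|v|}.\tag{3.1}$$
*Equivalently, $\Gamma$ is the least $\gamma\ge0$ such that for every $v\in\mathcal G$ there is $u\in\mathcal F$ with $|u-v|\le\gamma|v|$.*

*Proof.* The number $\sin\theta_q(A)$ is the largest $A$-distance from an $A$-unit vector of $\mathcal G$ to $\mathcal F$. Hence it is the maximum of $|h^Tv|/(\|h\|_{A^{-1}}\|v\|_A)$ over nonzero $h\in\mathcal F^\circ$ and $v\in\mathcal G$. By the Cauchy–Schwarz inequality, the denominator is at least $|h|^T|v|$. It tends to this value for $a_{ii}=(|h_i|+t)/(|v_i|+t)$ as $t\downarrow0$. This proves (3.1).

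For fixed $v$, the set $\mathcal F+\{e:|e|\le\gamma|v|\}$ is closed, convex and balanced. By the separation theorem, it contains $v$ exactly when $|h^Tv|\le\gamma|h|^T|v|$ for all $h\in\mathcal F^\circ$. □

**LEMMA 3.2.** *If $p=q$, then $\Gamma\ge\eta_1$.*

*Proof.* If all products $f_Sg_S$ vanish, then $\det(F^*G)=0$ by the Cauchy–Binet formula, so $\Gamma=1$.

Otherwise, let $S=K\cup\{i\}$ and $T=K\cup\{j\}$ be distinct, with $|K|=p-1$. Write $G[K,l]$ for the rows $K$ of $G$ followed by row $l$, and use similar notation for other matrices. Define $v$ and $h$ by
$$v_l=\det G[K,l],\qquad h^Tx=\det\big((F\ \ x)[K,i,j]\big)\quad\text{for all }x .$$
Then $v\in\mathcal G$ vanishes on $K$, and $h\in\mathcal F^\circ$ vanishes outside $K\cup\{i,j\}$. Moreover, $h_j=\det F[K,i]$ and $h_i=-\det F[K,j]$. For this pair, the quotient in (3.1) is the quotient in (1.3). □

## 4. The Exact Formula for Real Subspaces.

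In this section and the next, $p=q$. The numbers $\eta_k$ do not depend on the choice of bases, and do not change when $F$ and $G$ are both multiplied on the left by $A^{1/2}$, $A\in\mathcal D$. It is therefore enough to prove our upper bounds for $A=I$.

Let $\mathcal B=\{S:f_S\ne0\}$. By the exchange property of bases, any $S,T\in\mathcal B$ are joined within $\mathcal B$ by a chain of $d(S,T)$ exchanges of one element.

**LEMMA 4.1.** *If $\eta_1<1$, then $\mathcal B=\{S:g_S\ne0\}$, and the ratios $r_S=g_S/f_S$, $S\in\mathcal B$, satisfy*
$$\eta_k=\max_{S,T\in\mathcal B,\ d(S,T)\le k}\frac{|r_S-r_T|}{|r_S|+|r_T|}.\tag{4.1}$$
*In the real case, all $r_S$ have the same sign.*

*Proof.* There is a set $S$ with $f_Sg_S\neq0$. If $S$ is any such set, $d(S,T)=1$, and exactly one of $f_T,g_T$ vanishes, then the quotient in (1.3) equals one, which is excluded. Following exchange chains for $F$ and for $G$, we see that the nonzero minors occur at the same sets. Formula (4.1) follows. A change of sign of $r$ along a chain would also give $\eta_1=1$. □

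For a real function $\psi$ on a family of $p$-sets, let $\operatorname{osc}_k\psi$ be the maximum of $|\psi_S-\psi_T|$ over members with $d(S,T)\le k$. The next lemma is an instance of McShane's extension [14].

**LEMMA 4.2.** *A function $\psi$ on $\mathcal B$ with $\operatorname{osc}_k\psi\le a$ extends to all $p$-sets with the same bound.*

*Proof.* Exchange chains give $|\psi_S-\psi_T|\le a\lceil d(S,T)/k\rceil$ on $\mathcal B$. Therefore
$$S\mapsto\min_{B\in\mathcal B}\big(\psi_B+a\lceil d(S,B)/k\rceil\big)$$
agrees with $\psi$ on $\mathcal B$. Each function under the minimum has $\operatorname{osc}_k\le a$, and hence so does the minimum. □

We use the exterior power $\Lambda^m$, that is, the Euclidean space of vectors indexed by $m$-subsets of $\{1,\dots,n\}$. The coordinates of $x_1\wedge\dots\wedge x_m$ are the maximal minors of $(x_1\ \dots\ x_m)$, and
$$\langle x_1\wedge\dots\wedge x_m,\ y_1\wedge\dots\wedge y_m\rangle=\det(y_i^*x_j).$$
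For $A=I$, choose orthonormal bases $u_j$ of $\mathcal F$ and $v_j$ of $\mathcal G$ consisting of principal vectors, so that $u_i^*v_j=\delta_{ij}\cos\theta_j$. Fix $k$ and set
$$X=u_1\wedge\dots\wedge u_{p-k},\qquad U=u_{p-k+1}\wedge\dots\wedge u_p,\qquad V=v_{p-k+1}\wedge\dots\wedge v_p,$$
with $X=1$ if $k=p$. These are unit vectors, and $\langle V,U\rangle=\cos\Theta_k$.

**LEMMA 4.3.** *If $W\in\operatorname{Span}\{U,V\}$, then $\|X\wedge W\|=\|W\|$, and $\|Y\wedge W\|\le\|Y\|\,\|W\|$ for every $Y\in\Lambda^{p-k}$.*

*Proof.* The equality holds because the factors of $X$ are orthonormal and are orthogonal to the factors of $U$ and $V$.

The spaces $\mathcal E_j=\operatorname{Span}\{u_j,v_j\}$, $j>p-k$, are mutually orthogonal. Let $\mathcal E_0$ be the orthogonal complement of their sum. Decompose $\Lambda^{p-k}$ orthogonally into the components
$$\Lambda^{d_0}\mathcal E_0\otimes\bigotimes_{j>p-k}\Lambda^{d_j}\mathcal E_j .$$
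Multiplication by $W=\alpha U+\beta V$ raises each $d_j$, $j>p-k$, by one. Different components thus have orthogonal images, and it suffices to consider one component. On it, the map has the form
$$\pm I\otimes\Big(\alpha\bigotimes_jC_j(u_j)+\beta\bigotimes_jC_j(v_j)\Big),$$
where $C_j(w):\Lambda^{d_j}\mathcal E_j\to\Lambda^{d_j+1}\mathcal E_j$ is multiplication by $w$.

The map is zero unless, for every $j$, either $d_j=0$, or $d_j=1$ and $\dim\mathcal E_j=2$. In both cases $w\mapsto C_j(w)$ is a linear isometry for the Frobenius norm. The operator in parentheses then has Frobenius norm $\|W\|$, which bounds its spectral norm. □

The following lemma contains the main step. Inequality (4.2) in its proof adapts the stochastic domination argument of Lyons [12, Section 6] for determinantal measures. Lemma 4.3 lets us use that argument even when $W$ is not a product of vectors.

**LEMMA 4.4.** *Let $\psi$ be defined on all $p$-sets, with $\operatorname{osc}_k\psi\le a$. There is $\lambda>0$ such that every unit vector $W\in\operatorname{Span}\{U,V\}$ satisfies*
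$$\lambda\le\sum_Se^{\psi_S}|(X\wedge W)_S|^2\le e^a\lambda .$$

*Proof.* Consider the probability distributions $\mu(K)=|X_K|^2$ on $(p-k)$-sets and $\nu(S)=|(X\wedge W)_S|^2$ on $p$-sets. For a family $\mathcal K$ of $(p-k)$-sets, let $\mathcal K^+$ consist of the $p$-sets containing a member of $\mathcal K$.

Let $Y$ be obtained from $X$ by setting the coordinates in $\mathcal K$ to zero. The vectors $X\wedge W$ and $Y\wedge W$ agree outside $\mathcal K^+$. Lemma 4.3 gives $1-\nu(\mathcal K^+)\le\|Y\|^2=1-\mu(\mathcal K)$, that is,
$$\mu(\mathcal K)\le\nu(\mathcal K^+).\tag{4.2}$$

Put $s_K=\min_{S\supset K}e^{\psi_S}$. Two $p$-sets containing $K$ are at distance at most $k$, so $s_K\le e^{\psi_S}\le e^as_K$ whenever $S\supset K$. Applying (4.2) to the families $\{s>t\}$ and $\{s\le t\}$, we obtain
$$\mu\{s>t\}\le\nu\{e^\psi>t\},\qquad\nu\{e^\psi>e^at\}\le\mu\{s>t\}.$$
Integration over $t>0$ proves the lemma with $\lambda=\sum_Ks_K\mu(K)$, which does not depend on $W$. □

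**THEOREM 4.5.** *Let $\mathcal F$ and $\mathcal G$ be real subspaces of the same dimension $p$. Then*
$$\sin\Theta_k(A)\le\eta_k,\qquad A\in\mathcal D,\quad k=1,\dots,p,\tag{4.3}$$
*and*
$$\sup_{A\in\mathcal D}\sin\theta_p(A)=\eta_1 .\tag{4.4}$$

*Proof.* For (4.3), we may assume that $A=I$ and $\eta_k<1$. Since $\eta_1\le\eta_k$, Lemma 4.1 applies. Put $\psi=\log|r|$ and $a=\operatorname{osc}_k\psi$, so that $\eta_k=\tanh(a/2)$. Extend $\psi$ by Lemma 4.2, and let $R=\operatorname{diag}(e^{\psi_S})$. Because $r$ has constant sign, $R(X\wedge U)$ is a multiple of $v_1\wedge\dots\wedge v_p$.

Define a self-adjoint operator $Q$ on $\operatorname{Span}\{U,V\}$ by
$$\langle QW,W'\rangle=\langle R(X\wedge W),\,X\wedge W'\rangle .$$
By Lemma 4.4, its spectrum lies in $[\lambda,e^a\lambda]$. For $W'=U$ and for $W'=V$, the determinant formula for the scalar product gives
$$\langle v_1\wedge\dots\wedge v_p,\,X\wedge W'\rangle=\cos\theta_1\cdots\cos\theta_{p-k}\,\langle V,W'\rangle .$$
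Consequently $QU=cV$ for a scalar $c$, and $c\ne0$ because $Q$ is positive definite.

We finish with the usual proof of the Kantorovich inequality. The operator $(Q-\lambda I)(e^a\lambda I-Q)$ is positive semidefinite, so
$$(1+e^a)\lambda\,\langle QU,U\rangle\ge\|QU\|^2+e^a\lambda^2\ge2e^{a/2}\lambda\,\|QU\| .$$
Substituting $QU=cV$ yields $\cos\Theta_k\ge1/\cosh(a/2)$, which is (4.3). The case $k=1$ and Lemma 3.2 give (4.4). □

**REMARK 4.1.** The constant one in (4.3) is best possible for every $k$. To see this, take the direct sum of the two lines of Section 2 with a common coordinate subspace of dimension $p-1$. Then $\sup_A\sin\Theta_k(A)=\eta_k=1/3$. For $k>1$ we do not assert equality for every pair.

**REMARK 4.2.** Let $B$ be a fixed real matrix of full column rank. Applying the theorem to $BF$ and $BG$ gives the worst-case gap over all $A=B^TDB$ with $D$ positive diagonal. This covers grounded Laplacians of a connected graph with arbitrary positive conductances. It also covers all scalar products with a prescribed orthonormal eigenbasis.

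## 5. Generalization to Complex Subspaces.

Formula (4.4) is false over the complex field. Let $\xi=e^{2\pi i/3}$. The lines spanned by $(1\ \ \xi\ \ \xi^2)^T$ and $(1\ \ 1\ \ 1)^T$ are orthogonal, so
$$\Gamma=1,\qquad\text{while}\qquad\eta_1=\sqrt3/2 .\tag{5.1}$$

The proof above used the positivity of $R$. In its place we use the Bernstein–Szegő inequality [5, Chapter 11]. It states that if $w$ is entire of exponential type at most $a$, and is real with $|w|\le1$ on the real axis, then on that axis
$$w'(t)^2+a^2w(t)^2\le a^2.\tag{5.2}$$
Applying it twice gives $|w''(t)|\le a^2$. Passing from band matrices to trigonometric polynomials, as we do next, is a standard device; see, e.g., [2].

**LEMMA 5.1.** *Let $\Pi$ be the orthogonal projector onto a subspace $\mathcal L$, and let $\Psi=\operatorname{diag}(\psi_S)$ be real. Suppose that $\Pi_{ST}=0$ whenever $|\psi_S-\psi_T|>a$. Then, for nonzero $x\in\mathcal L$ and any nonzero $y$,*
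$$\sin\angle(e^\Psi x,\mathcal L)\le\frac a2,\qquad\angle(e^{i\Psi}y,\mathcal L)\le\angle(y,\mathcal L)+\frac a2 .$$

*Proof.* For a unit vector $y$, define
$$w(z)=y^*e^{-iz\Psi}(I-\Pi)e^{iz\Psi}y .$$
This is a finite exponential sum with frequencies in $[-a,a]$. For real $t$, we have $w(t)=\sin^2\vartheta(t)$, where $\vartheta(t)=\angle(e^{it\Psi}y,\mathcal L)$.

Inequality (5.2), applied to $1-2w=\cos2\vartheta$, gives $|\vartheta'|\le a/2$ wherever $0<\vartheta<\pi/2$. Since $\vartheta$ is continuous, the second assertion follows.

Now take $y=e^\Psi x/\|e^\Psi x\|$. Then $w(i)=0$, and also $w(-i)=0$ because $w$ is real on the real axis. Hence
$$w_1(z)=\frac{z^2w(z)}{z^2+1}$$
is entire of exponential type at most $a$, with $0\le w_1\le1$ on the real axis. The second derivative of $2w_1-1$ at zero equals $4w(0)$. Thus $4w(0)\le a^2$, which is the first assertion. □

**LEMMA 5.2.** *If $\eta_k<1/2$, there are real functions $\psi,\varphi$ on all $p$-sets such that $g_S=e^{\psi_S+i\varphi_S}f_S$ for every $S$, and*
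$$\operatorname{osc}_k\psi\le2\operatorname{artanh}\eta_k,\qquad\operatorname{osc}_k\varphi\le2\arcsin\eta_k .$$

*Proof.* By Lemmas 4.1 and 4.2, it suffices to construct the functions on $\mathcal B$. For $z=e^{s+it}$ with $|t|\le\pi$, we have
$$\frac{|1-z|^2}{(1+|z|)^2}=1-\frac{\cos^2(t/2)}{\cosh^2(s/2)}\ge\max\{\tanh^2(s/2),\ \sin^2(t/2)\}.$$
Apply this to $z=r_S/r_T$ in (4.1). It gives the bound for $\psi=\log|r|$. It also shows that the principal argument $t(S,T)$ of $r_S/r_T$ satisfies
$$|t(S,T)|\le b:=2\arcsin\eta_k<\pi/3\qquad\text{if }d(S,T)\le k .$$

Consider the graph on $\mathcal B$ whose edges are the pairs with $d(S,T)=1$. The sum of $t$ around a cycle of length three or four is a multiple of $2\pi$ of modulus less than $4\pi/3$, so it is zero. Maurer's homotopy theorem [13] states that the basis graph of a matroid becomes simply connected when its cycles of length three and four are filled in. Hence the sum of $t$ around every closed walk is zero. We can therefore choose arguments $\varphi_S$ of $r_S$ with $\varphi_S-\varphi_T=t(S,T)$ on all edges.

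It remains to show that $|\varphi_S-\varphi_T|\le b$ for $d(S,T)\le k$. We use induction on the distance. An exchange chain and the induction hypothesis give $|\varphi_S-\varphi_T|\le2b<\pi$. This difference is therefore the principal argument $t(S,T)$, whose modulus is at most $b$. □

**THEOREM 5.3.** *Let $\mathcal F$ and $\mathcal G$ be complex subspaces of the same dimension $p$. Then*
$$\sin\Theta_k(A)\le2\eta_k,\qquad A\in\mathcal D,\quad k=1,\dots,p .$$
*In particular, $\eta_1\le\Gamma\le2\eta_1$.*

*Proof.* We may assume that $A=I$ and $\eta:=\eta_k<1/2$. Let $P$ be the orthogonal projector whose kernel is spanned by the vectors $v_j-\cos\theta_j\,u_j$, $j>p-k$. Then $P$ fixes $\mathcal F$ and $v_1,\dots,v_{p-k}$, while $Pv_j=\cos\theta_j\,u_j$ for $j>p-k$.

Let $\Pi$ be the $p$-th compound matrix of $P$, with entries $\det P[S,T]$. It is an orthogonal projector on $\Lambda^p$. Its range $\mathcal L$ contains the vector $f=(f_S)$. The vectors $Pv_j$ are mutually orthogonal, so $\|\Pi(v_1\wedge\dots\wedge v_p)\|=\cos\Theta_k$. For $g=(g_S)$, this says that
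$$\angle(g,\mathcal L)=\Theta_k .$$

Since $I-P$ has rank at most $k$, the submatrix $P[S,T]$ has rank at most $p-d(S,T)+k$. Hence $\Pi_{ST}=0$ for $d(S,T)>k$. We may thus apply Lemma 5.1 to each of the diagonal matrices $\Psi,\Phi$ given by Lemma 5.2. As $g=e^{i\Phi}e^\Psi f$, we obtain
$$\Theta_k\le\arcsin(\operatorname{artanh}\eta)+\arcsin\eta .$$
For $\eta<1/2$, both terms are less than $\pi/4$. Taking sines gives
$$\sin\Theta_k\le\sqrt{1-\eta^2}\,\operatorname{artanh}\eta+\eta\le2\eta,$$
where the last step is $s\le\sinh s$ with $s=\operatorname{artanh}\eta$. The lower bound for $\Gamma$ is Lemma 3.2. □

**REMARK 5.1.** Suppose that $F$ and $G$ have the same nonzero minors and that all $r_S$ have the same argument. Then the proof of Theorem 4.5 applies without change, and (4.3) and (4.4) hold over the complex field as well.

## 6. Subspaces of Different Dimensions.

A nonzero vector of a subspace is called *elementary* if its support is minimal. It is determined by its support up to a factor. Let $\zeta$ be the maximum of the quotient in (3.1) over elementary $h\in\mathcal F^\circ$ and elementary $v\in\mathcal G$. This is a maximum of finitely many numbers, and it makes sense for all $p\ge q$.

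The vectors constructed in Lemma 3.2 are elementary when nonzero. For $p=q$ and $\eta_1$ given by (1.3), we thus have $\eta_1\le\zeta\le\Gamma$, so $\zeta$ is a natural substitute for $\eta_1$.

**THEOREM 6.1.** *For real subspaces with $p\ge q$, we have $\Gamma=\zeta$. In contrast, for every $m\ge1$ there are complex subspaces with $n=3^m$, $p=(n-1)/2$ and $q=1$ such that*
$$\Gamma=1,\qquad\zeta\le(\sqrt3/2)^m .$$

*Proof.* Every vector of a real subspace is a sum of elementary vectors without cancellation in any coordinate [8, Lemma 2.1]. Write $h=\sum h^\alpha$ and $v=\sum v^\beta$ in this way. Then
$$|h^Tv|\le\zeta\sum_{\alpha,\beta}|h^\alpha|^T|v^\beta|=\zeta\,|h|^T|v|,$$
and Theorem 3.1 proves the first assertion.

For the second, we iterate example (5.1). Let $\sigma(h)$ denote the sum of the entries of $h$. Put $\mathcal H_0=\mathbb C$ and
$$\mathcal H_m=\{(h^0,h^1,h^2)\in\mathcal H_{m-1}^3:\ \sigma(h^0)+\xi\sigma(h^1)+\xi^2\sigma(h^2)=0\}.$$
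By induction, $\mathcal H_m$ contains the vector $\mathbf 1$ of all ones and has dimension $(3^m+1)/2$. Take $\mathcal F^\circ=\mathcal H_m$ and $\mathcal G=\operatorname{Span}\{\mathbf 1\}$. Then $\Gamma=1$ by (3.1).

We prove by induction that $|\sigma(h)|\le(\sqrt3/2)^m\|h\|_1$ for elementary $h\in\mathcal H_m$. The case $m=0$ is trivial, and we may assume that $\sigma(h)\ne0$.

Suppose that a nonzero $w\in\mathcal H_{m-1}$ with $\sigma(w)=0$ were supported within the support of a block $h^l$. Padded with zeros, it would belong to $\mathcal H_m$. It would then be proportional to $h$, contradicting $\sigma(h)\ne0$. So $\sigma$ is injective on the vectors of $\mathcal H_{m-1}$ supported there. It follows that each nonzero block of $h$ is elementary and has a nonzero sum.

Exactly two blocks are nonzero. A single block would violate the defining equation, and with three we could rescale two of them to get a solution of smaller support. The two sums $\sigma',\sigma''$ have ratio $-\xi^{\pm1}$. Therefore
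$$|\sigma(h)|=\frac{\sqrt3}{2}\big(|\sigma'|+|\sigma''|\big),$$
and the induction hypothesis completes the proof. □

## 7. Perturbation Estimates Independent of the Weights.

We begin with a counterpart of the perturbation theorems of [10, Section 5] in which the right-hand side does not involve $A$.

**THEOREM 7.1.** *Let $\mathcal F,\mathcal G,\widetilde{\mathcal F},\widetilde{\mathcal G}$ be real subspaces of the same dimension, and let $\widetilde\theta_j(A)$ be the angles between the last two. For every $A\in\mathcal D$ and every $j$,*
$$|\sin\theta_j(A)-\sin\widetilde\theta_j(A)|\le\eta_1(\mathcal F,\widetilde{\mathcal F})+\eta_1(\mathcal G,\widetilde{\mathcal G}).\tag{7.1}$$
*The same bound holds for the cosines. For complex subspaces, both bounds hold with the right-hand side doubled.*

*Proof.* Replacing one subspace by another of the same dimension changes each sine and each cosine by at most the $A$-based gap between the two [10, Remark 5.3]. Apply this twice, and use Theorem 4.5 or 5.3. □

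If $\mathcal G=\widetilde{\mathcal G}=\mathcal F$ and $j=p$, then (7.1) becomes an equality after taking the supremum over $A$. The bound is thus sharp for every real pair $\mathcal F,\widetilde{\mathcal F}$.

Next, we identify the condition number that replaces the $A$-dependent one of [10, Lemma 5.5] for entrywise perturbations.

**THEOREM 7.2.** *Let $E\ge0$ be an $n$-by-$p$ matrix, and suppose that*
$$\chi=\sup_{h\in\mathcal F^\circ,\ x}\frac{|h|^TE|x|}{|h|^T|Fx|}$$
*is finite. Let $\varepsilon>0$ be so small that $\varepsilon\chi<1$ and every $\widetilde F$ with $|\widetilde F-F|\le\varepsilon E$ has rank $p$. Then, over either field,*
$$\frac{\varepsilon\chi}{1+\varepsilon\chi}\le\sup_{|\widetilde F-F|\le\varepsilon E}\Gamma(\mathcal F,\widetilde{\mathcal F})\le\frac{\varepsilon\chi}{1-\varepsilon\chi}.$$

*Proof.* Fix $h\in\mathcal F^\circ$ and $x$, and put $v=\widetilde Fx$ and $N=|h|^TE|x|$. Then $|h^Tv|\le\varepsilon N$, with equality for a suitable choice of signs or phases in $\widetilde F-F$. Also, $|h|^T|v|$ differs from $|h|^T|Fx|$ by at most $\varepsilon N$. Both bounds now follow from (3.1). □

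Finally, we consider relative errors. Take the graph $\{(x,Mx)\}$ of a real matrix $M$ with $p$ columns and the coordinate subspace $\{(x,0)\}$. For $A=\operatorname{diag}(D_2^{-2},D_1^2)$, the nonzero tangents of the angles between them are the nonzero singular values $s_1\ge s_2\ge\dots$ of $D_1MD_2$.

Let $K,L$ be sets of rows and columns of equal size, with $i\notin K$ and $j\notin L$. We call
$$\rho=\left|\frac{\det M[K\cup\{i\},L\cup\{j\}]}{\det M[K,L]}\right|$$
a *pivot* of $M$ if both minors are nonzero, the empty minor being one. These are the moduli of the pivots of Gaussian elimination in all admissible orders.

Accurate minors are known to give singular values with high relative accuracy [6], with constants that involve the conditioning of triangular factors. For bidiagonal matrices there are bounds free of such factors [7]. The next theorem gives the exact constant without any sparsity assumption.

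**THEOREM 7.3.** *Let $M$ and $\widetilde M$ be nonzero real matrices of the same size whose corresponding minors have the same sign $(+,-$ or $0)$. Let $\tau$ be the largest ratio $\widetilde\rho/\rho$ of corresponding pivots. Then*
$$\sup_{D_1,D_2}\ \max_{k\le\operatorname{rank}M}\frac{s_k(D_1\widetilde MD_2)}{s_k(D_1MD_2)}=\tau,$$
*where $D_1,D_2$ range over positive definite diagonal matrices.*

*Proof.* For the lower bound, fix a pivot $\rho$ and put $k=|K|+1$. Scale the rows $K$ and the columns $L$ by $t$, row $i$ and column $j$ by one, and all other rows and columns by $1/t$. The product of the $m$ largest singular values is the norm of the $m$-th compound matrix. As $t\to\infty$, one entry dominates each of the compounds of orders $k-1$ and $k$, so
$$s_1\cdots s_{k-1}\sim t^{2k-2}|\det M[K,L]|,\qquad s_1\cdots s_k\sim t^{2k-2}|\det M[K\cup\{i\},L\cup\{j\}]| .$$
Thus $s_k\to\rho$. The same scaling of $\widetilde M$ gives the limit $\widetilde\rho$.

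For the upper bound, we may take $D_1=I$ and $D_2=I$, since scaling preserves $\tau$. The equations $x_j=0$ and $(Mx)_i=0$ cut $\mathbb R^p$ into pointed polyhedral cones. Let $x$ be a unit vector on an extreme ray of one of them, with support $J$. There is a set $K$ of $|J|-1$ rows such that $M[K,J]$ has full row rank and $Mx$ vanishes on $K$. By Cramer's rule, for some $c\ne0$,
$$x_j=\pm c\det M[K,J\setminus\{j\}]\quad(j\in J),\qquad(Mx)_i=\pm c\det M[K\cup\{i\},J]\quad(i\notin K).$$

Define $\widetilde x$ by the same formula from $\widetilde M$. It has the same signs as $x$. By the definition of $\tau$ and the assumption on zero minors,
$$\frac{|(\widetilde M\widetilde x)_i|}{|\widetilde x_j|}\le\tau\frac{|(Mx)_i|}{|x_j|}\qquad\text{for all $i$ and all }j\in J .$$
Rescale $\widetilde x$ so that $\min_{j\in J}\widetilde x_j/x_j=1$. Then
$$\operatorname{sign}\widetilde x=\operatorname{sign}x,\qquad|\widetilde x|\ge|x|,\qquad|\widetilde M\widetilde x|\le\tau|Mx| .\tag{7.2}$$
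We make these choices so that $-x$ corresponds to $-\widetilde x$. Within one cone, there is no cancellation in $x$ or in $Mx$. Hence (7.2) is preserved under nonnegative combinations of the generators of a cone.

For each nonzero face $C$ of the cones, let $b_C$ be the sum of its unit extreme generators, and let $\widetilde b_C$ be the sum of the corresponding vectors $\widetilde x$. Extend $b_C\mapsto\widetilde b_C$ linearly on each cone of the barycentric subdivision determined by the $b_C$. We obtain a continuous odd map $Z:\mathbb R^p\to\mathbb R^p$ with
$$\|Z(x)\|\ge\|x\|,\qquad\|\widetilde MZ(x)\|\le\tau\|Mx\| .$$

The right singular vectors of $M$ numbered $k,\dots,p$ span a space of dimension $p-k+1$. By the Borsuk–Ulam theorem, it contains a unit vector $x$ for which $Z(x)$ is orthogonal to the $p-k$ right singular vectors of $\widetilde M$ numbered $k+1,\dots,p$. For this $x$,
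$$s_k(\widetilde M)\le\frac{\|\widetilde MZ(x)\|}{\|Z(x)\|}\le\tau\|Mx\|\le\tau s_k(M).\qquad\square$$

## 8. An Example with Vandermonde Matrices.

Formula (1.3) may involve exponentially many minors, and we do not claim an efficient general method for evaluating it. For structured matrices it can become explicit.

Let $F=(x_i^{\,j-1})$ and $G=(y_i^{\,j-1})$, $j=1,\dots,p$, with real nodes $x_1<\dots<x_n$ and $y_1<\dots<y_n$. Put $c_{il}=(y_i-y_l)/(x_i-x_l)>0$. Then $r_S$ is the product of the $c_{il}$ over all pairs in $S$, and Theorem 4.5 gives
$$\Gamma=\tanh\frac\delta2,\qquad\delta=\max_{i\ne j}\ \max_{|K|=p-1,\ i,j\notin K}\ \sum_{l\in K}\log\frac{c_{il}}{c_{jl}} .$$
The inner maximum is the sum of the $p-1$ largest terms. Thus $\Gamma$ can be evaluated by sorting, in $O(n^3\log n)$ operations.

The last test matrix of [10] corresponds to $n=20$, $p=10$ and $x_i=i$, and its condition number is reported there as about $10^{13}$. Suppose that $|y_i-i|\le\varepsilon<1/2$. Then
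$$|\log c_{il}|\le\frac{2\varepsilon}{(1-2\varepsilon)|i-l|}.$$
The sum of $1/|i-l|$ over nine distinct indices $l\ne i$ is at most $2(1+\frac12+\frac13+\frac14)+\frac15<4.5$. Therefore
$$\Gamma\le\frac\delta2\le\frac{9\varepsilon}{1-2\varepsilon}.$$
This column-space is thus well determined by its nodes in every diagonal scalar product, however ill-conditioned the weights are.

## 9. Conclusion.

We have established the following results on principal angles in positive diagonal scalar products:

- For real subspaces of equal dimension, the worst-case gap equals $\eta_1$, and the $k$ largest angles satisfy $\sin\Theta_k\le\eta_k$.
- For complex subspaces of equal dimension, the same upper bounds hold with a factor of two. The best factor lies between $2/\sqrt3$ and $2$ and remains open.
- For different dimensions, elementary vectors give the exact worst-case gap in the real case. In the complex case they can underestimate it by a power of $n$.
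- The resulting perturbation bounds do not depend on the weights.
- For real perturbations preserving the signs of all minors, the worst relative increase of a singular value under two-sided diagonal scaling equals the largest relative increase of a pivot.

## REFERENCES

[1] C. Alber, M. Bachmayr, R. Scheichl, and H. Yang. Efficient localised model reduction for multiscale PDEs via Grassmannian interpolation. arXiv:2610.08657, 2026.

[2] R. Bhatia. Pinching, trimming, truncating, and averaging of matrices. *Amer. Math. Monthly*, 107:602–608, 2000.

[3] Å. Björck and G. H. Golub. Numerical methods for computing angles between linear subspaces. *Math. Comp.*, 27:579–594, 1973.

[4] P. Bloomfield and G. S. Watson. The inefficiency of least squares. *Biometrika*, 62:121–128, 1975.

[5] R. P. Boas. *Entire Functions.* Academic Press, New York, 1954.

[6] J. Demmel, M. Gu, S. Eisenstat, I. Slapničar, K. Veselić, and Z. Drmač. Computing the singular value decomposition with high relative accuracy. *Linear Algebra Appl.*, 299:21–80, 1999.

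[7] J. Demmel and W. Kahan. Accurate singular values of bidiagonal matrices. *SIAM J. Sci. Statist. Comput.*, 11:873–912, 1990.

[8] F. Ekbatani, B. Natura, and L. A. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.

[9] M. Knott. On the minimum efficiency of least squares. *Biometrika*, 62:129–132, 1975.

[10] A. V. Knyazev and M. E. Argentati. An effective and robust algorithm for finding principal angles between subspaces using an A-based scalar product. Preprint, University of Colorado at Denver.

[11] M. Lin and G. Sinnamon. The generalized Wielandt inequality in inner product spaces. *Eurasian Math. J.*, 3(1):72–85, 2012.

[12] R. Lyons. Determinantal probability measures. *Publ. Math. Inst. Hautes Études Sci.*, 98:167–212, 2003.

[13] S. B. Maurer. Matroid basis graphs. I. *J. Combin. Theory Ser. B*, 14:216–240, 1973.

[14] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842, 1934.

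[15] S. Müller, E. Feliu, G. Regensburger, C. Conradi, A. Shiu, and A. Dickenstein. Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry. *Found. Comput. Math.*, 16:69–97, 2016.

[16] W. Oettli and W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numer. Math.*, 6:405–409, 1964.

[17] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112:189–193, 1989.

[18] M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38:1006–1018, 1990.

[19] G. S. Watson. Serial correlation in regression analysis. I. *Biometrika*, 42:327–341, 1955.

[20] M. Wei. *Supremum and Stability of Weighted Pseudoinverses and Weighted Least Squares Problems: Analysis and Computations.* Nova Science, New York, 2001.
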